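\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[a4paper,vmargin=28mm,hmargin=32mm]{geometry}

\newcommand{\aA}{\mathcal{A}}
\newcommand{\aB}{\mathcal{B}}
\newcommand{\aC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\cl}[1]{\mathsf{#1}}
\newcommand{\Vector}{\cl{Vector}}
\newcommand{\Multiset}{\cl{Multiset}}
\newcommand{\Set}{\cl{Set}}
\newcommand{\Broadcast}{\cl{Broadcast}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label={\normalfont(\alph*)}}

\title{Weak Models of Distributed Computing,\\ with Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

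\noindent\textbf{Abstract.}
We study deterministic algorithms in anonymous networks of maximum degree at most $\Delta$. Hella et al.\ proved that $\cl{SV}=\cl{MV}=\cl{VV}$: if output ports are numbered, and input and output ports need not match, then a \emph{set} of incoming messages is as useful as a \emph{vector}. Their simulation takes $O(\Delta)$ extra rounds, but its messages can have length exponential in $\Delta$. They asked whether a large overhead in message size is necessary.

For these equalities the answer is no. We simulate any $T$-round vector algorithm with $b$-bit messages by a set algorithm with
\[
    T+O(\Delta)\ \text{rounds}\qquad\text{and}\qquad b+O(\log\Delta)\ \text{bits per message}.
\]
A linear number of extra rounds is known to be necessary. We prove that, for $b=1$, a logarithmic number of extra bits is necessary as well, even if a constant-factor slowdown is allowed. Thus both overheads have the best possible order for a general simulation.

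The main tool is a set algorithm that numbers the input ports of every node and reveals the numbers to the \emph{senders}. For every fixed $\varepsilon>0$ it can be run in $(2+\varepsilon)\Delta$ rounds with $O(\log\Delta)$-bit messages. This task needs $2\Delta-2$ rounds even with unbounded messages.

\section{Introduction}

Hella et al.~\cite{hella} arranged seven variants of the port-numbering model in a linear order. Their main technical theorem shows that a node can do without the multiplicities of the messages that it receives. We strengthen this theorem so that the simulation is efficient in \emph{message size} as well as in time. We begin by recalling their framework.

\subsection{State Machines}

Write $[k]=\{1,\dotsc,k\}$, and let $\F(\Delta)$ be the family of finite simple undirected graphs with all degrees at most $\Delta$. Logarithms are binary unless a base is shown.

Every node of a graph $G\in\F(\Delta)$ runs the same deterministic state machine. The initial state depends only on the degree of the node. In each synchronous round a node of degree $d$ sends a message to each of its output ports $1,\dotsc,d$, reads a message from each of its input ports $1,\dotsc,d$, and changes its state. The message set $M$ contains an \emph{empty message} $m_0$, which also pads the vector of incoming messages to length $\Delta$. A node that enters one of the finitely many stopping states remains there and sends only $m_0$; this state is its output.

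A machine uses \emph{$b$-bit messages} if $|M|\le 2^b$. Since nodes can count rounds, different phases of an algorithm may interpret the same bit strings differently.

\subsection{Port Numbering}

A \emph{port numbering} $p$ connects, for every ordered pair $(u,v)$ of adjacent nodes, one output port of $u$ to one input port of $v$, using every port once. We write $\pi(u,v)$ for the number of this output port. The numbering is \emph{consistent} if at each node, input port $i$ and output port $i$ always belong to the same neighbour. We do not assume consistency.

\subsection{Graph Problems}

A \emph{graph problem} $\Pi$ specifies for each graph $G=(V,E)$ a set $\Pi(G)$ of acceptable labellings of $V$, with labels from a fixed finite set. An \emph{algorithm} is a sequence $(\aA_1,\aA_2,\dotsc)$ of state machines. It \emph{solves $\Pi$ in time $T$} if, for all $\Delta$, all $G\in\F(\Delta)$ and all port numberings of $G$, machine $\aA_\Delta$ stops at every node within $T(\Delta,|V|)$ rounds with an output in $\Pi(G)$. Message sizes may depend on $\Delta$.

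\subsection{Algorithm Classes and Problem Classes}

The class of all machines is $\Vector$. A machine is in $\Multiset$, respectively $\Set$, if its transitions depend on the incoming vector only through the multiset, respectively the set, of its entries. It is in $\Broadcast$ if it always sends the same message to all ports. An algorithm belongs to a class if all of its machines do. For $\Delta=1$ the classes coincide, so from now on $\Delta\ge2$.

The problems solvable in $\Vector$, $\Multiset$ and $\Set$ form the classes $\cl{VV}$, $\cl{MV}$ and $\cl{SV}$. Restricting further to $\Broadcast$ gives $\cl{VB}$, $\cl{MB}$ and $\cl{SB}$. Finally, $\cl{VV_c}$ consists of the problems solvable in $\Vector$ when the port numbering is promised to be consistent.

\section{Contributions}

The classification of Hella et al.~\cite{hella} is
\begin{equation}\label{eq:order}
    \cl{SB}\subsetneq\cl{MB}=\cl{VB}\subsetneq\cl{SV}=\cl{MV}=\cl{VV}\subsetneq\cl{VV_c},
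\end{equation}
both in general and for constant-time algorithms. We determine the order of the overheads in the equalities $\cl{SV}=\cl{MV}=\cl{VV}$.

First, we give a new simulation (Theorem~\ref{thm:main}). For every integer $k\ge1$, a $\Vector$ algorithm with time $T$ and $b$-bit messages can be replaced by a $\Set$ algorithm with two phases:
\begin{enumerate}[label=(\arabic*),noitemsep]
    \item $2\Delta+\lfloor 60\Delta/k\rfloor$ rounds with $O(k\log\Delta)$-bit messages,
    \item $T$ rounds with $(b+\lceil\log\Delta\rceil)$-bit messages.
\end{enumerate}
Table~\ref{tab:compare} compares this with prior work. We have not optimised the constant $60$.

\begin{table}[ht]
    \centering\small
    \begin{tabular}{@{}llll@{}}
        \toprule
        Simulated class & Extra rounds & Bits per message & Source\\
        \midrule
        $\Multiset$ & $2\Delta-2$ & $b+\Delta^{O(\Delta)}$ & \cite[Theorem 4]{hella}\\
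        $\Vector$ & $2\Delta-2$ & $Tb+\Delta^{O(\Delta)}$ & \cite[Theorems 4, 8]{hella}\\
        \addlinespace
        $\Vector$ & $(2+\varepsilon)\Delta$ & $b+O(\varepsilon^{-1}\log\Delta)$ & here, $k=\lceil60/\varepsilon\rceil$\\
        $\Vector$ & $2\Delta$ & $b+O(\Delta\log\Delta)$ & here, $k=61\Delta$\\
        \bottomrule
    \end{tabular}
    \caption{Simulations by $\Set$ algorithms; $0<\varepsilon\le1$. The round count $2\Delta-2$ is the one given in \cite{lemp}. The first two message sizes are those of the constructions as written. Hella et al.\ remark that their first construction can also be adapted to $\Vector$.}\label{tab:compare}
\end{table}

Second, we prove a lower bound (Theorem~\ref{thm:lower}). For any function $f$, a general simulation that runs in time $O(T)+f(\Delta)$ needs messages of $\log\Delta-\log\log\Delta-O(1)$ bits. This holds already for simulating one-bit algorithms in $\Multiset\cap\Broadcast$.

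Our construction also has a consequence in modal logic. On the Kripke models that describe output port numbers, counting can be removed from a formula at the cost of a factor $\Delta^{O(1)}$ in the number of subformulas and an additive $2\Delta$ in modal depth (Corollary~\ref{cor:logic}).

\section{Motivation and Related Work}

An equality between two models is more useful if it survives a limit on bandwidth. Hella et al.~\cite[Section 5.4]{hella} point out that their simulations use long messages, and leave open whether this can be avoided. We settle their question for $\cl{SV}=\cl{MV}=\cl{VV}$. We do not consider $\cl{MB}=\cl{VB}$, or simulations with no extra rounds.

\subsection{The Cost of Counting}

The simulation in \cite{hella} lets each node collect everything it can learn in $O(\Delta)$ rounds. This information, together with the output port number, is attached to every later message, and it makes the messages that arrive at a node pairwise distinct.

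Lempi\"ainen~\cite{lemp} proved two lower bounds on time, both for unbounded messages. For every $\Delta\ge2$ there is a port-numbered graph in $\F(\Delta)$ in which, under any $\Set$ algorithm, some node gets identical messages from two of its neighbours in rounds $1,\dotsc,2\Delta-2$. There is also a graph problem, stated with local inputs from a fixed finite set, that takes one round in $\Multiset$ and $\Omega(\Delta)$ rounds in $\Set$. We are not aware of an earlier worst-case simulation in $\Set$ with $O(\Delta)$ extra rounds and short messages.

\subsection{Short Messages in Other Settings}

Rybicki, Verbitsky and Zhukovskii~\cite{rvz} show that on sufficiently dense \emph{random} graphs, one round of $\Set\cap\Broadcast$ with $O(\log n)$-bit messages produces unique identifiers asymptotically almost surely. Limited bandwidth has also been studied in anonymous \emph{dynamic} networks~\cite{bdv,dv}, for global problems whose running times depend on $n$. Montealegre et al.~\cite{mrst} compare sets, multisets and ports when the nodes are given constant-size \emph{certificates}. Our simulation works in every graph, needs no certificates, and has overheads independent of $n$.

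\subsection{Techniques}

We take one key idea from \cite[Lemma 5]{hella}: the number of similar neighbours at one end of an edge is bounded by the number of distinct port numbers heard at the other end. We also use several standard tools. These are hashing modulo a small prime~\cite{fks}, random covering families~\cite{es}, and the cut-and-paste argument of communication complexity~\cite{kn}. Names that are unique only locally are familiar from colour reduction~\cite{linial}, and charging work to the splitting of classes is familiar from partition refinement~\cite{hopcroft}. The new parts are the protocol that uses these tools and the proof that each node sends only linearly many short packets.

\section{Numbering the Input Ports}

A \emph{tagging} of $(G,p)$ assigns a number $\nu(u,v)$ to every ordered pair of adjacent nodes so that, for each $v$, the map $u\mapsto\nu(u,v)$ is a bijection from the neighbours of $v$ to $[\deg(v)]$. A machine \emph{computes a tagging} if, for some tagging $\nu$, every node $u$ learns for each output port $i$ the value $\nu(u,v)$, where $\pi(u,v)=i$. We call this value the \emph{tag} of port $i$.

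\begin{theorem}\label{thm:tag}
    For all integers $\Delta\ge2$ and $k\ge1$ there is a machine $\aC\in\Set$ with $O(k\log\Delta)$-bit messages that computes a tagging in
    \[
        R=2\Delta+\lfloor60\Delta/k\rfloor
    \]
    rounds, for every $G\in\F(\Delta)$ and every port numbering of $G$.
\end{theorem}

If the nodes send their tags in round $R+1$, all messages that arrive at a node are distinct. Hence no $\Set$ machine computes a tagging in fewer than $2\Delta-2$ rounds~\cite{lemp}.

The rest of this section proves Theorem~\ref{thm:tag}. We may assume that $k\le61\Delta$, as larger values do not change $R$.

\paragraph{Proof of Theorem~\ref{thm:tag}: Overview.}
Each ordered pair of neighbours holds a conversation. A node cannot separate neighbours whose conversations with it have been identical, so it answers all of them with one packet. Each packet describes a list that contains the output port numbers with which the previous packet arrived. When a node receives such a packet, it knows that its own ports towards the senders are on the list. The length of the list is therefore an upper bound on the number of senders, and the number of distinct port numbers that they used is a lower bound. If the two bounds meet, the node knows how many senders there are and which of its ports lead to them.

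We have to describe the lists briefly, to link packets to conversations, and to show that conversations do not delay each other for too long.

\subsection{Lists and References}

Let $\emptyset\ne S\subseteq L\subseteq[\Delta]$. A set $L'$ with $S\subseteq L'\subseteq L$ is a \emph{reduction of $L$ for $S$} if
\[
    L'=S\qquad\text{or}\qquad\binom{|L'|}{|S|}\le\frac1\Delta\binom{|L|}{|S|}.
\]
In particular, $L'=L$ is possible only if $S=L$.

\begin{lemma}\label{lem:family}
    For each $L\subseteq[\Delta]$ there is a family $\Hh(L)$ of at most $\Delta^4$ subsets of $L$ that contains a reduction of $L$ for every non-empty $S\subseteq L$.
\end{lemma}
\begin{proof}
    Let $\ell=|L|$. For each $s\in[\ell]$ we find at most $\Delta^3$ sets that serve all $S$ of size $s$. If $\binom\ell s<\Delta$, take all subsets of size $s$. Otherwise let $\ell'\ge s$ be the largest integer with $\binom{\ell'}s\le\binom\ell s/\Delta$. Then $\ell'<\ell$ and
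    \[
        \frac1\Delta\binom\ell s<\binom{\ell'+1}s\le\Delta\binom{\ell'}s.
    \]
    A uniformly random $\ell'$-element subset of $L$ thus contains a given $S$ with probability $\binom{\ell'}s/\binom\ell s>\Delta^{-2}$. Draw $\Delta^3$ such subsets independently. The probability that some $S$ lies in none of them is at most $2^\Delta e^{-\Delta}<1$.
\end{proof}

We fix an ordered family $\Hh([\ell])$ for each $\ell\in[\Delta]$ and transfer it to every other $\ell$-element set by the increasing bijection. These tables are part of the machine, which is deterministic.

Messages will consist of \emph{packets}. In each round a node sends at most $k$ packets, and it sends the same packets to all neighbours. A packet has six fields: the round in which it is sent, a \emph{reference} $(t,q,\rho)$, an index into a family $\Hh(L)$, and an optional \emph{offset} in $\{0,\dotsc,\Delta-1\}$. Each field is coded as a non-negative integer below $Q=\Delta^C$, where $C$ is a sufficiently large absolute constant. We regard a packet as an integer below $Q^6$. There is a fixed \emph{start packet} $\star$, sent in round $1$, which carries no reference, index or offset.

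Suppose that node $x$ receives packet $a$ in round $t$. Consider the product of $|a-a'|$ over all other packets $a'$ that $x$ receives in that round. It is a positive integer below $Q^{6k\Delta}$, so it has at most $366\Delta^2\log Q$ prime divisors. By Chebyshev's bound there are $\Omega(Q/\log Q)$ primes below $Q$. For large enough $C$, one of them does not divide the product; let $q$ be the least such prime. The \emph{reference of $x$ to $a$} is $(t,q,a\bmod q)$. By construction,
\begin{equation}\label{eq:ref}
    \text{no other packet received by $x$ in round $t$ is congruent to $a$ modulo $q$.}
\end{equation}
A reference $(t,q,\rho)$ \emph{matches} a packet $a'$ if $a'$ was sent in round $t$ and $a'\equiv\rho\pmod q$.

\subsection{The Algorithm}

Each node $x$ has a counter, initially $0$, and a queue of packets, initially containing only $\star$. With each packet of its own it stores a \emph{transcript}, which is a sequence of packets ending in that packet. The transcript stored with $\star$ is $(\star)$. In each round $t=1,\dotsc,R$, node $x$ does the following.
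\begin{enumerate}[label=(\arabic*)]
    \item Remove the first $k$ packets from the queue, or all of them if there are fewer, and fill in their round fields. To each port $i$, send these packets together with the \emph{label} $i$.
    \item Go through the distinct packets received in this round, in increasing order. Perform a \emph{step} on packet $a$ if $a=\star$ or if the reference in $a$ matches a packet sent by $x$. Ignore all other packets.
\end{enumerate}

We now describe a step on $a$. Its \emph{transcript} is $(\star)$ if $a=\star$; otherwise it is the transcript stored with the matched packet, followed by $a$. Write it as $(a_0,\dotsc,a_{j-1})$, and call $j$ the \emph{level} of the step. The transcript determines \emph{lists} $L_{-1},\dotsc,L_{j-1}$: we put $L_{-1}=L_0=[\Delta]$, and for $i\ge1$ we let $L_i$ be the member of $\Hh(L_{i-2})$ whose index appears in $a_i$.

Let $S$ be the set of labels with which $a$ arrived. Node $x$ takes as $L_j$ the first member of $\Hh(L_{j-2})$ that is a reduction of $L_{j-2}$ for $S$. The step is \emph{tight} if
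\[
    |S|=|L_j|=|L_{j-1}|.
\]
Write $\rank(i,L)=|L\cap[i]|$. Two kinds of tight steps are special.
\begin{enumerate}
    \item A tight step is \emph{opening} if $j$ is odd and no packet of the transcript carries an offset. Node $x$ takes the current value of its counter as the offset of this step, and then adds $|S|$ to the counter.
    \item A tight step is \emph{closing} if $j$ is even and some packet $a_h$ of the transcript carries an offset $o$. Node $x$ gives each output port $i\in L_{j-1}$ the tag $o+\rank(i,L_h)$.
\end{enumerate}
Unless the step is closing, $x$ appends an \emph{answer} $a_j$ to its queue and stores $(a_0,\dotsc,a_j)$ with it. The answer carries the reference of $x$ to $a$ and the index of $L_j$. If the step is opening, it also carries the offset.

This defines $\aC$. It uses only the set of incoming messages, and each message has $O(k\log\Delta)$ bits. The next lemma shows, among other things, that the matched packet is unique and that $S\subseteq L_{j-2}$, so that every step is well defined.

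\subsection{Conversations}

For a step $r$ of node $x$ on packet $a$, let $N(r)$ be the non-empty set of neighbours of $x$ that sent $a$. Node $x$ does not know $N(r)$; it sees only $S=\{\pi(y,x):y\in N(r)\}$. If $r$ has level $j\ge3$, its \emph{parent} is the step in which $x$ produced $a_{j-2}$.

\begin{lemma}\label{lem:thread}
    Every step is well defined. If $r$ is a step of $x$ with transcript $(a_0,\dotsc,a_{j-1})$ and $y\in N(r)$, then the following hold.
    \begin{enumerate}[noitemsep]
        \item Node $y$ stores this same transcript with $a_{j-1}$. If $j\ge2$, then $y$ produced $a_{j-1}$ in a step $r'$ on $a_{j-2}$, and $x\in N(r')$.
        \item We have $\pi(x,y)\in L_{j-1}$.
        \item If $r$ has a parent $r''$, then $y\in N(r'')$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    We use induction on the round of $r$. For a step on $\star$ everything is immediate. Otherwise $y$ produced the received packet in an earlier step $r'$, on some packet $a'$ that reached $y$ in a round $t$. Every packet that $x$ sent in round $t$ also reached $y$. By \eqref{eq:ref}, the only packet of $x$ that the reference can match is $a'$. So the matched packet $a_{j-2}$ is unique and equals $a'$, and $x\in N(r')$.

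    By the induction hypothesis, the transcript of $r'$ is the one that $x$ stores with $a_{j-2}$. This gives (a). In step $r'$, packet $a_{j-2}$ arrived with the label $\pi(x,y)$, and $y$ chose $L_{j-1}$ to contain all labels of that packet. This gives (b). If $j\ge3$, the packet matched in $r'$ is $a_{j-3}$, so $y$ sent $a_{j-3}$. As $r''$ is the step of $x$ on $a_{j-3}$, this gives (c).

    Finally, if $j\ge3$, then by (c) the labels of $r$ are among those of $r''$, which lie in $L_{j-2}$. If $j\le2$, then $L_{j-2}=[\Delta]$. In both cases $S\subseteq L_{j-2}$.
\end{proof}

Let $u$ and $v$ be adjacent. The \emph{conversation $(u,v)$} begins with the packet $a_0=\star$ of $u$. Its step $1$ is the step of $v$ on $a_0$, with answer $a_1$; its step $2$ is the step of $u$ on $a_1$, with answer $a_2$; and so on. An answer $a_j$ refers to $a_{j-1}$, so it triggers a step at the other node in the round in which it is sent. The conversation \emph{closes} if it reaches a closing step. It has at most one opening step, and a closing step must be preceded by an opening step.

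One step may belong to many conversations. By Lemma~\ref{lem:thread}(a) and induction on the level, a step $r$ of $x$ belongs precisely to the conversations $(y,x)$ with $y\in N(r)$ if its level is odd. If its level is even, it belongs precisely to the conversations $(x,y)$ with $y\in N(r)$.

For step $j$ of a given conversation, write $s_j=|S|$, $d_j=|N(r)|$ and $\ell_j=|L_j|$; also $\ell_{-1}=\ell_0=\Delta$. Distinct neighbours are reached through distinct output ports, so Lemma~\ref{lem:thread}(b) gives
\begin{equation}\label{eq:count}
    1\le s_j\le d_j\le\ell_{j-1}.
\end{equation}
The definition of a reduction gives
\begin{equation}\label{eq:shrink}
    s_j\le\ell_j\le\ell_{j-2},\qquad\text{and $\ell_j=\ell_{j-2}$ implies $s_j=\ell_j$.}
\end{equation}

\begin{lemma}\label{lem:correct}
    If every conversation closes, then $\aC$ computes a tagging.
\end{lemma}
\begin{proof}
    Fix a node $v$. Each conversation $(u,v)$ has exactly one opening step, so the sets $N(r)$ of the opening steps of $v$ partition its neighbours. Consider such a step $r$, with level $h$ and offset $o$. Tightness and \eqref{eq:count} give $s_h=d_h=\ell_h$. Hence $u\mapsto\pi(u,v)$ is a bijection from $N(r)$ to $L_h$. For $u\in N(r)$ define
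    \[
        \nu(u,v)=o+\rank(\pi(u,v),L_h).
    \]
    These values are $o+1,\dotsc,o+d_h$, and the step advances the counter from $o$ to $o+d_h$. Therefore $\nu$ is a tagging.

    Now let $r$ be a closing step of a node $u$, of level $j$. Tightness and \eqref{eq:count} give $d_j=\ell_{j-1}$. By Lemma~\ref{lem:thread}(b), the ports in $L_{j-1}$ are exactly the output ports of $u$ that lead to $N(r)$. For $v\in N(r)$, step $r$ belongs to the conversation $(u,v)$, so it gives port $\pi(u,v)$ the tag $\nu(u,v)$. Thus only correct tags are assigned. Every port gets a tag, since its conversation closes.
\end{proof}

\begin{lemma}\label{lem:length}
    If a conversation reaches step $2\Delta$, then that step is closing.
\end{lemma}
\begin{proof}
    Put $\lambda_j=\max\{\ell_{j-2},\ell_{j-1}\}$. This sequence is non-increasing, and $\lambda_1=\Delta$. We claim that if step $j$ is not tight, then $\ell_j<\lambda_j$, and also $\ell_{j+1}<\lambda_j$ if step $j+1$ exists.

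    Indeed, if $\ell_j=\lambda_j$, then \eqref{eq:shrink} gives $s_j=\lambda_j$ and \eqref{eq:count} gives $\ell_{j-1}=\lambda_j$, so step $j$ is tight. If $\ell_{j+1}=\lambda_j$, then \eqref{eq:shrink} and \eqref{eq:count} give $\lambda_j=s_{j+1}\le\ell_j$, which we have just excluded. In particular, $\lambda_{j+2}\le\lambda_j-1$.

    Suppose that steps $1,\dotsc,2\Delta$ exist and none is closing. Select the odd steps before the opening step and the even steps after it; if none of these steps is opening, select all odd steps. No selected step is tight. We have selected one step from each pair $\{2i-1,2i\}$, and consecutive selected levels differ by at least $2$. For the last selected step $j$ the claim gives $\ell_j<\lambda_j\le\Delta-(\Delta-1)=1$. This contradicts $\ell_j\ge s_j\ge1$.
\end{proof}

\subsection{Counting the Packets}

A node takes part in up to $2\Delta$ conversations, each with up to $2\Delta$ steps. We show that it nevertheless sends only $O(\Delta)$ packets.

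Write $(\ell)_d=\ell(\ell-1)\dotsm(\ell-d+1)$, and for $\ell,d\in[\Delta]$ define
\[
    g(\ell,d)=\log_\Delta\bigl(d!\cdot(\max\{\ell,d\})_d\bigr).
\]
Then $0\le g(\ell,d)\le2d$, and $g$ is non-decreasing in $\ell$.

\begin{lemma}\label{lem:potential}
    {\normalfont(a)} If $d'+d''=d$, then $g(\ell,d')+g(\ell,d'')\le g(\ell,d)$. In particular, $g$ is non-decreasing in $d$.

    {\normalfont(b)} Let $L'$ be a reduction of $L$ for $S$, and let $\ell'$, $\ell$ and $s$ be the sizes of these sets. If $s\le d\le\ell$, then at least one of the following holds:
    \[
        g(\ell',d)\le g(\ell,d)-1,\qquad \sgn(\ell'-d)<\sgn(\ell-d),\qquad s=\ell'=\ell=d.
    \]
\end{lemma}
\begin{proof}
    (a) We may assume $\ell\ge d$, since raising $\ell$ to $d$ leaves the right side unchanged and does not decrease the left side. Then
    \[
        \frac{(\ell)_{d'}\,(\ell)_{d''}}{(\ell)_d}
        =\prod_{i=0}^{d''-1}\Bigl(1+\frac{d'}{\ell-d'-i}\Bigr)
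        \le\prod_{i=0}^{d''-1}\Bigl(1+\frac{d'}{d''-i}\Bigr)
        =\frac{d!}{d'!\,d''!}.
    \]

    (b) If $s=\ell$, the third alternative holds. Otherwise $\ell'<\ell$. If moreover $\ell'\le d$, the second alternative holds. In the remaining case $\ell'>d\ge s$, so $L'\ne S$ and
    \[
        \frac{(\ell')_d}{(\ell)_d}\le\frac{(\ell')_s}{(\ell)_s}=\binom{\ell'}s\Big/\binom\ell s\le\frac1\Delta.
    \]
    This is the first alternative.
\end{proof}

\begin{lemma}\label{lem:load}
    A node $x$ of degree $D\ge1$ puts at most $30D$ packets in its queue.
\end{lemma}
\begin{proof}
    The parent relation arranges the odd-level steps of $x$ in one forest and the even-level steps in another. Apart from $\star$, each packet comes from a separate step. It is therefore enough to show that each forest has fewer than $15D$ steps.

    Fix one of the forests. By Lemma~\ref{lem:thread}(c), the set $N(r)$ of a step is contained in that of its parent. A neighbour answers each packet of $x$ at most once. By Lemma~\ref{lem:thread}(a), siblings thus have disjoint sets, and so do roots.

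    Call a step \emph{fresh} if it is a root or its set is strictly smaller than that of its parent. The sets of the fresh steps are distinct non-empty subsets of a $D$-element set, and any two are nested or disjoint. Hence there are at most $2D-1$ fresh steps. A step that is not fresh is an only child. The forest therefore splits into at most $2D-1$ paths, each starting at a fresh step, on which $N(r)$ is constant.

    To a step $r$ of level $j$ with $|N(r)|=d$ we attach two \emph{signs}, $\sgn(\ell_{j-1}-d)$ and $\sgn(\ell_j-d)$, and the \emph{potential}
    \[
        \Phi(r)=g(\ell_{j-1},d)+g(\ell_j,d).
    \]
    We count the steps that are not fresh in three groups.

    \emph{Steps with a smaller sign than their parent.} By \eqref{eq:shrink}, both signs are non-increasing along each path, so each of them drops at most twice. This group has at most $4(2D-1)$ steps.

    \emph{Steps whose potential is at least $1$ below that of their parent.} For every step, take its potential minus the total potential of its children. By \eqref{eq:shrink} and Lemma~\ref{lem:potential}(a), these differences are non-negative. Their sum is the total potential of the roots, which is at most $4D$. Each step in this group is an only child and so accounts for a separate difference of at least $1$. This group has at most $4D$ steps.

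    \emph{The remaining steps.} Let $r$ be such a step, of level $j+2$, and fix a conversation that contains it. Its parent is step $j$ of this conversation, and $d_j=d_{j+2}=d$. Neither of the first two alternatives of Lemma~\ref{lem:potential}(b) holds for the reduction from $L_j$ to $L_{j+2}$, or for the reduction from $L_{j-1}$ to $L_{j+1}$. Since $s_{j+2}\le d$, the former reduction shows that
    \begin{equation}\label{eq:idle}
        \ell_j\ge d\quad\text{implies}\quad s_{j+2}=\ell_{j+2}=\ell_j=d.
    \end{equation}
    Thus $\ell_j\le d$ in any case. Together with \eqref{eq:count} this yields
    \[
        s_{j+1}\le\ell_j\le d\le\ell_{j-1}.
    \]
    So the lemma applies to the latter reduction, and $s_{j+1}=\ell_{j+1}=d$. It follows that $\ell_j=d$, and by \eqref{eq:idle} steps $j+1$ and $j+2$ are both tight.

    If $j$ is even, step $j+1$ is odd and tight, so one of $a_0,\dotsc,a_{j+1}$ carries an offset and $r$ is closing. If $j$ is odd, step $j+1$ is even and tight but not closing, so none of these packets carries an offset and $r$ is opening. Each neighbour of $x$ lies in the set of at most one opening step and at most one closing step of $x$. Hence this group has at most $D$ steps in the forest under consideration.

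    In total, the forest has at most $5(2D-1)+4D+D<15D$ steps.
\end{proof}

We can now bound the running time. Suppose that a conversation $(u,v)$ has not closed by the end of round $R$. Then at the start of each round its next packet is in the queue of $u$ or $v$. By Lemma~\ref{lem:length}, there are at most $2\Delta-1$ rounds in which this packet is sent. In every other round $u$ or $v$ sends $k$ other packets, and by Lemma~\ref{lem:load} there are at most $\lfloor60\Delta/k\rfloor$ such rounds. We have accounted for at most $R-1$ rounds, a contradiction.

Hence all conversations close, and Lemma~\ref{lem:correct} completes the proof of Theorem~\ref{thm:tag}.\qed

\section{Relations between the Classes}

\subsection{Equality $\cl{VV}=\cl{SV}$ with Short Messages}

Our main theorem strengthens Theorem~4 of \cite{hella}.

\begin{theorem}\label{thm:main}
    Suppose that a $\Vector$ algorithm with $b$-bit messages solves a graph problem $\Pi$ in time $T$. For every positive integer $k=k(\Delta)$, a $\Set$ algorithm solves $\Pi$ in time $T+R$, where $R=2\Delta+\lfloor60\Delta/k\rfloor$. Its messages have $O(k\log\Delta)$ bits in the first $R$ rounds and $b+\lceil\log\Delta\rceil$ bits after that.

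    In particular, time $T+O(\Delta)$ and messages of $b+O(\log\Delta)$ bits suffice.
\end{theorem}
\begin{proof}
    Let $\aA_\Delta$ be the given machine. The new machine $\aB_\Delta$ first runs $\aC$ on $(G,p)$ and obtains a tagging $\nu$. Let $p'$ connect output port $\pi(u,v)$ of $u$ to input port $\nu(u,v)$ of $v$, for all adjacent $u$ and $v$. By the definition of a tagging, $p'$ is a port numbering of $G$.

    Next $\aB_\Delta$ follows $\aA_\Delta$ round by round. A message $m\ne m_0$ for a port with tag $i$ is sent as $(i,m)$, and $m_0$ is sent as $m_0$. From the set that it receives, a node forms the vector whose $i$th entry is $m$ if $(i,m)$ is present, and $m_0$ if no pair with tag $i$ is present. It applies the transition of $\aA_\Delta$ to this vector, and it stops when $\aA_\Delta$ does.

    By induction on the rounds, this is the execution of $\aA_\Delta$ on $(G,p')$. That execution ends within $T$ rounds with an output in $\Pi(G)$. The second phase uses at most $\Delta(2^b-1)+1\le\Delta2^b$ different messages.
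\end{proof}

\begin{remark}
    The first phase does not depend on the simulated algorithm. The theorem therefore holds unchanged for problems with local inputs.
\end{remark}

We can shorten the messages further at the expense of time.

\begin{corollary}\label{cor:trade}
    Suppose that a $\Vector$ algorithm with message set $M$, $|M|\ge2$, solves $\Pi$ in time $T$. For every $h=h(\Delta)\in[\Delta]$, a $\Set$ algorithm with $h(|M|-1)+1$ different messages solves $\Pi$ in time $\lceil\Delta/h\rceil T+\Delta^{O(1)}$.
\end{corollary}
\begin{proof}
    With $k=1$, machine $\aC$ has $\Delta^{O(1)}$ different messages. Replace each of its rounds by one round for each message $m$. In that round a node sends a fixed non-empty message to the ports that should get $m$, and $m_0$ to the others. The receivers then learn the original sets. In the second phase, divide the tags into $\lceil\Delta/h\rceil$ groups of size at most $h$. Spend one round on each group, and send only the position of a tag within its group.
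\end{proof}

\subsection{Separating the Classes under a Bandwidth Limit}

We now show that the logarithmic overhead in Theorem~\ref{thm:main} cannot be avoided.

\begin{theorem}\label{thm:lower}
    Let $T_0$ be a non-decreasing function from the positive integers to the positive integers. There is a graph problem $\Pi$ with the following properties.
    \begin{enumerate}
        \item An algorithm in $\Multiset\cap\Broadcast$ with one-bit messages solves $\Pi$ in time $T_0(\Delta)$.
        \item If $\Delta\ge4$ and a $\Set$ machine with $K$ different messages solves $\Pi$ on $\F(\Delta)$ within $T_1$ rounds, then
        \[
            T_1K\log(\Delta+1)\ge(\Delta-1)\,T_0(\Delta).
        \]
    \end{enumerate}
\end{theorem}
\begin{proof}
    Let $D\ge4$, and let $z=(z_1,\dotsc,z_D)$ consist of bit strings of length $T_0(D)$. The tree $G(z)$ has a centre $c$ and $D$ branches. Branch $i$ contains a path $w_{i,1},\dotsc,w_{i,T_0(D)}$, with $w_{i,1}$ adjacent to $c$. We attach a leaf to the last node of each path, and a further leaf to $w_{i,j}$ whenever $z_{i,j}=1$. Thus $\deg(w_{i,j})=2+z_{i,j}$. Problem $\Pi$ requires the centre of $G(z)$ to output $1$ if $z_1\oplus\dots\oplus z_D$ is the zero string, and $0$ otherwise. All other nodes, and all nodes of other graphs, may output either bit.

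    (a) Each node $v$ keeps a bit $\xi_t(v)$, where $\xi_0(v)=1$ exactly if $\deg(v)=3$. In each round the nodes broadcast their bits, with $m_0$ standing for $0$. Leaves keep the bit $0$, and every other node takes the parity of the number of ones received.

    In $G(z)$, put $\sigma_j=\bigoplus_i z_{i,j}$. Let $W_{t,j}$ be the number of walks of length $t$ from $c$ to $w_{i,j}$ that avoid the leaves. This number does not depend on $i$; it is $1$ for $j=t$ and $0$ for $j>t$. Hence, for $1\le t\le T_0(D)$,
    \[
        \xi_t(c)\equiv\sigma_t+\sum_{j<t}W_{t,j}\,\sigma_j\pmod 2.
    \]
    So all $\sigma_j$ vanish if and only if all these $\xi_t(c)$ vanish. A node of degree $D\ge4$ tests the latter condition, which takes $T_0(D)\le T_0(\Delta)$ rounds.

    (b) Let $D=\Delta$. Number the ports of $G(z)$ so that both ports numbered $i$ at $c$ belong to branch $i$, and the numbering within branch $i$ depends only on $z_i$. The \emph{record} of $z$ states, for each round $t\le T_1$ and each message $m$, the least $i$ such that branch $i$ sends $m$ to $c$ in round $t$, or $0$ if there is none. There are at most $(\Delta+1)^{T_1K}$ records. There are $2^{(\Delta-1)T_0(\Delta)}$ tuples $z$ with sum zero, so it suffices to show that their records are distinct.

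    Suppose that two such tuples $z$ and $z'$ have the same record, and $z_i\ne z'_i$. Obtain $z''$ from $z$ by replacing $z_i$ with $z'_i$. We claim that after each round $t\le T_1$ the centre has the same state in all three executions, that branch $i$ of $G(z'')$ is in the same state as in $G(z')$, and that its other branches are in the same states as in $G(z)$.

    This is true initially. Assume that it holds before some round. Each branch then gets the same message from $c$ in all three executions, so the claim about the branches is preserved. The centre receives the same set $X$ in $G(z)$ and $G(z')$, and every message that it receives in $G(z'')$ lies in $X$. Conversely, each $m\in X$ is sent by its recorded branch in both $G(z)$ and $G(z')$, and hence also in $G(z'')$. So the centre receives $X$ in $G(z'')$ too, and the claim follows.

    The centre of $G(z'')$ therefore outputs $1$. But the sum of $z''$ is $z_i\oplus z'_i\ne0$, a contradiction.
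\end{proof}

\begin{corollary}\label{cor:lower}
    Fix a constant $\gamma\ge1$ and a function $f$. Suppose that every problem solved in time $T$ by a one-bit algorithm in $\Multiset\cap\Broadcast$ is solved in time $\gamma T+f(\Delta)$ by a $\Set$ algorithm with $b'(\Delta)$-bit messages. Then $b'(\Delta)\ge\log\Delta-\log\log\Delta-O(1)$, where the constant depends only on $\gamma$.
\end{corollary}
\begin{proof}
    Apply Theorem~\ref{thm:lower} with $T_0\ge f$. For $\Delta\ge4$ it gives $(\gamma+1)\,2^{b'(\Delta)}\log(\Delta+1)\ge\Delta-1$.
\end{proof}

\subsection{Connections with Modal Logic}

Hella et al.\ associate with $(G,p)$ a Kripke model $K_{-,+}(G,p)$ whose states are the nodes and whose proposition symbols give their degrees. For $j\in[\Delta]$, the formula $\langle j\rangle_{\ge h}\chi$ is true at $v$ if at least $h$ neighbours $u$ with $\pi(u,v)=j$ satisfy $\chi$. Graded multimodal logic $\mathrm{GMML}$ has all these modalities. Multimodal logic $\mathrm{MML}$ has only $\langle j\rangle=\langle j\rangle_{\ge1}$. On these models the two logics capture the same class of problems~\cite{hella}. We show that there is a succinct translation, where the \emph{size} of a formula is the number of its distinct subformulas.

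\begin{corollary}\label{cor:logic}
    For every $\Delta\ge2$ and every $\mathrm{GMML}$ formula $\varphi$ of size $\sigma$ and modal depth $t$, there is an $\mathrm{MML}$ formula of size $\sigma\Delta^{O(1)}$ and modal depth at most $t+2\Delta$ that is equivalent to $\varphi$ in all models $K_{-,+}(G,p)$ with $G\in\F(\Delta)$.
\end{corollary}
\begin{proof}
    Take $\aC$ with $k=61\Delta$, so that $R=2\Delta$. A node uses only its degree and the $\Delta^{O(1)}$ bits that say whether packet $a$ arrived with label $j$ in round $t'$. Given the tables of Lemma~\ref{lem:family}, it computes the packets of each round from the bits of earlier rounds, and finally its tags, in time $\Delta^{O(1)}$. These computations therefore have Boolean circuits of size $\Delta^{O(1)}$.

    We turn each gate into a subformula. If $\vartheta$ expresses that a node sends $a$ in round $t'$, then the corresponding arrival bit is $\langle j\rangle\vartheta$. Proceeding round by round, we obtain $\mathrm{MML}$ formulas $\tau_{j,i}$ expressing that output port $j$ has tag $i$. They have total size $\Delta^{O(1)}$ and depth at most $2\Delta$.

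    Now translate $\varphi$ from the inside out. If $\chi'$ is the translation of $\chi$, replace $\langle j\rangle_{\ge h}\chi$ by a circuit of size $\Delta^{O(1)}$ stating that at least $h$ of the formulas $\langle j\rangle(\tau_{j,i}\wedge\chi')$, $i\in[\Delta]$, are true. This is correct because distinct neighbours use distinct tags. The bounds on size and depth follow by induction.
\end{proof}

\subsection{Conclusions}

The equalities $\cl{SV}=\cl{MV}=\cl{VV}$ in \eqref{eq:order} hold with $O(\Delta)$ extra rounds and $O(\log\Delta)$ extra bits per message. By \cite{lemp} and Corollary~\ref{cor:lower}, a general simulation cannot improve the order of one overhead while keeping the other.

\paragraph{Open Questions Related to Time.}
With $O(\log\Delta)$-bit messages we compute a tagging in $(2+\varepsilon)\Delta$ rounds. We do not know whether $2\Delta+O(1)$ rounds are possible with messages of this size. Also, the lower bound $2\Delta-2$ concerns telling neighbours apart, and we have not determined the best leading constant for graph problems.

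\paragraph{Open Questions Related to Message Size.}
For one-bit algorithms and an additive overhead of $\Delta^{O(1)}$ rounds, Corollary~\ref{cor:trade} with $h=\Delta$ and Corollary~\ref{cor:lower} determine the required message size up to $\log\log\Delta+O(1)$ bits. It remains to close this gap, and to decide whether $(1+o(1))\log\Delta$ bits suffice with only $O(\Delta)$ extra rounds.

\end{document}
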